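\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Regulating Traffic Spillover by Public Signals:\\ A Complexity Dichotomy for Affine Networks\\ and a Sharp Threshold on the Informed Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation services divert traffic onto streets that were not built for it. For two routes and two states, Wu and Amin found the public signal that minimizes the spillover, which is the expected flow above a threshold $\tau$ on a protected route. They also showed that only part of the demand $D$ needs to receive the signal. We study this problem on acyclic networks with one origin-destination pair, affine costs, and any finite, explicitly listed set of states. Suppose that every link off the protected route is a substitute for the protected link, a condition on the cycles of the network. Then any informed fraction $\lambda\geq 1-\tau/D$ attains the optimum of full participation, with equal costs for informed and uninformed travelers. If the state shifts the intercepts of the costs, such a design can be computed exactly in polynomial time, even when all links are uncertain. If the state changes the slopes, there is an additive approximation scheme, provided that the uncertain links form boundedly many parallel groups. Both conditions are sharp. Fix any network, any $\lambda>0$ and any $\tau/D\in(0,1)$ that violate one of them, and allow parallel copies of the links off the protected route. Then it is NP-hard to decide whether the spillover can be made zero. For uncertain intercepts, the problem without the equal-cost requirement is NP-hard at every $\lambda\in(0,1)$.
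\end{abstract}

\section{INTRODUCTION}
When an incident slows a main road, travelers who learn of it move to residential streets. An authority that observes incidents can limit this effect by choosing what to announce, but some travelers will not hear the announcement. Wu and Amin \cite{WA} modeled this situation as a problem of Bayesian persuasion \cite{KG}. The authority sends a common signal to a fraction $\lambda$ of the demand $D$, and minimizes the \emph{spillover}, the expected flow above a threshold $\tau$ on a protected route. They solved the problem for two parallel routes and two states, and found that the best spillover is already reached at some $\lambda<1$. They left open the extension to many routes and states, and the tradeoff with travel time.

In a real network many roads are prone to incidents, and a warning about one road also carries information about the others. This leads to the question that we address: \emph{On which networks can the authority compute its best signal, and how many travelers does that signal have to reach?}

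We consider acyclic networks with one origin-destination pair, affine costs and an explicit finite list of states. The state may affect every link, with arbitrary correlation. It changes either the intercepts of the costs (the \emph{delay model}) or their slopes (the \emph{capacity model}, as in \cite{WA}). We call a design \emph{equitable} if informed and uninformed travelers have the same expected cost. As observed in \cite{WA}, this equality must hold when travelers are free to start listening.

The answer depends on two conditions. The first, called (S), says that every link off the protected route is a substitute for the protected link. It holds for a side street parallel to any series-parallel network, and for the shortcut in the Braess network. The second is $\lambda\geq1-\tau/D$. Under both, the best equitable design is exactly as good as the best design for $\lambda=1$ (Theorem~\ref{thm:design}). In the delay model we compute it in polynomial time, from a generalized transportation problem that matches congested states to uncongested ones. In the capacity model we obtain an additive approximation scheme, whose exponent depends on the number of groups of parallel uncertain links.

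We then prove a converse for \emph{every} network, allowing links off the protected route to be duplicated (Theorem~\ref{thm:hard}). If $\lambda>0$ and either condition fails, it is NP-hard to decide whether the spillover can be made zero. In particular, below the threshold, the problem of \cite{WA} becomes NP-hard just by adding parallel routes and states. In the delay model, dropping equity makes the problem NP-hard for every $\lambda\in(0,1)$. For this model we thus obtain a complete classification over networks, fractions and thresholds (Corollary~\ref{cor:class}). For $\lambda=1$, we also compute the tradeoff with travel time in the delay model on series-parallel networks that satisfy (S) (Proposition~\ref{prop:cost}).

Most work on signaling in routing games concerns total travel time. Bhaskar et al.\ \cite{BCKS} proved that minimizing it is NP-hard on unrestricted networks with $\lambda=1$. Griesbach et al.\ \cite{GHKK} showed, in the delay model with $\lambda=1$, that full revelation is always optimal exactly on series-parallel networks. Their algorithms need a constant number of states or few equilibrium supports; see also \cite{GHKK2}. Zhu and Savla \cite{ZS} treated partial participation by semidefinite relaxations, and gave examples in which a larger audience is harmful. Three earlier ideas enter our positive results. The definition of substitutes through cycles is that of Granot and Veinott \cite{GV}. Writing an equilibrium quantity as a minimum over supports is the method that \cite{GHKK} uses for travel time. Anunrojwong, Iyer and Lingenbrink \cite{AIL} showed, for a receiver with two actions and a convex rejection region, that it suffices to pool two states at a time and to solve a linear program; see also \cite{KCW}. What is new here is: (1) the class of networks on which the protected flow has such a geometry; (2) a threshold on $\lambda$ that does not depend on the costs or on the numbers of routes and states; (3) matching hardness results for every network and every positive fraction.

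Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:bwe} studies how equilibrium flows depend on beliefs. Sec.~\ref{sec:design} constructs optimal designs, and Sec.~\ref{sec:hard} proves the converse. Sec.~\ref{sec:cost} turns to travel costs.

\section{Model}\label{sec:model}
\subsection{Network}
Let $G$ be an acyclic directed multigraph with link set $E$, origin $o$ and destination $d$. A \emph{route} is a directed path from $o$ to $d$, and every link lies on a route. Non-atomic travelers of total mass $D$ choose routes. We fix a \emph{protected link} $e=(u,v)$ and a route $P$ through it. Links not on $P$ are called \emph{outer}, and $P[x,z]$ is the part of $P$ from node $x$ to node $z$.

We assume that there are at least two routes, and that no node other than $o,d$ lies on all routes. (At such a node the game splits into independent parts, and only the part containing $e$ affects the spillover.) In particular, some route avoids $e$. An \emph{expansion} of $G$ is obtained by replacing each outer link by one or more parallel copies.

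A \emph{cycle} is a simple cycle of the underlying undirected graph with a direction of traversal. We identify it with the vector $\chi$ that is $+1$ on the links traversed forward, $-1$ on those traversed backward, and $0$ elsewhere. Our condition on the network is:
\begin{equation}\tag{S}
\text{every cycle with $\chi_e=1$ has $\chi_l\leq0$ for all outer links $l$.}
\end{equation}
Thus, when flow is moved onto $e$ around a cycle, no outer link gains flow. Condition (S) passes to expansions. It holds in a series-parallel network whenever $P$ is the only route through $e$, since $e$ and any outer link then lie on opposite sides of a parallel composition. It also holds in the Braess network when $e$ is the middle link.

The state $\omega$ is drawn from a prior $\theta$ with full support on a finite set $\Omega$. The cost of link $l$ is
\[
c_l^\omega(x)=\alpha_l x+b_l^\omega\quad\text{(delay model)},\qquad
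c_l^\omega(x)=\alpha_l^\omega x+b_l\quad\text{(capacity model)},
\]
with positive slopes and nonnegative intercepts. All data are rational, and are listed state by state. For a belief $\beta\in\Delta(\Omega)$ we write $c_l^\beta=\sum_\omega\beta(\omega)c_l^\omega$, and define $\alpha_l^\beta$ in the same way.

\subsection{Information Structure and Traffic Flow Regulation}
An \emph{information structure} $\pi$ has finitely many signals $s$, with probabilities $\Pr(s)>0$ and posteriors $\beta^s$. Such data arise from a signal if and only if $\sum_s\Pr(s)\beta^s=\theta$ \cite{KG}. Hence we may \emph{split} a posterior, that is, replace it by any finite distribution of beliefs with the same mean.

Population 1 has mass $\lambda D$, observes $s$, and sends a flow $q^1(s)$. Population 2 has mass $(1-\lambda)D$, knows only $\pi$, and sends a flow $q^2$. The total flow is $f(s)=q^1(s)+q^2$, and route $R$ costs $c_R(s)=\sum_{l\in R}c_l^{\beta^s}(f_l(s))$. In a \emph{Bayesian Wardrop equilibrium}, population 1 uses only routes that minimize $c_R(s)$, and population 2 uses only routes that minimize $\E\,c_R(s)$. Equilibria are the minimizers of $\E\sum_l\int_0^{f_l(s)}c_l^{\beta^s}$, so the link flows $f(s)$ are unique \cite{WAO,ZS}. Given a threshold $\tau\in(0,D)$, the spillover is
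\[
L_\lambda(\pi)=\E\,(f_e(s)-\tau)_+ .
\]

\subsection{Information Design Problem}
The two populations have expected costs $C^1=\E\min_Rc_R(s)$ and $C^2=\min_R\E\,c_R(s)$, so $C^1\leq C^2$. The structure $\pi$ is \emph{equitable} at $\lambda$ if $C^1=C^2$ or $\lambda=1$. Giving no information is always equitable. We study
\[
V(\lambda)=\inf_\pi L_\lambda(\pi),\qquad
W(\lambda)=\inf\{L_\lambda(\pi):\pi\text{ is equitable at }\lambda\}.
\]
Clearly $V(\lambda)\leq W(\lambda)$, with equality at $\lambda=1$.

\section{Bayesian Wardrop Equilibrium}\label{sec:bwe}
Let $f^*(\beta)$ be the Wardrop equilibrium for the costs $c^\beta$ and the whole demand $D$. It is the unique flow that minimizes $\Phi^\beta(f)=\sum_l\int_0^{f_l}c_l^\beta$, and it is continuous in $\beta$. Put $y(\beta)=f_e^*(\beta)$.

\begin{lemma}\label{lem:equity}
If $\pi$ is equitable, then $f(s)=f^*(\beta^s)$ for all $s$. Hence $W(\lambda)\geq V(1)$. Conversely, $\pi$ is equitable if some flow $q$ of value $(1-\lambda)D$ satisfies $q\leq f^*(\beta^s)$ for all $s$.
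\end{lemma}
\begin{proof}
If $C^1=C^2$, every route used by population 2 is shortest under every signal. So each $f(s)$ is a Wardrop equilibrium. For the converse, take $q^2=q$ and $q^1(s)=f^*(\beta^s)-q$. In a Wardrop equilibrium, every route whose links all carry flow is shortest. So both populations use shortest routes under every signal.
\end{proof}

\begin{lemma}\label{lem:single}
Under \textup{(S)}, no outer link enters a node of $P[o,u]$, and no outer link leaves a node of $P[v,d]$. In particular, $P$ is the only route through $e$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first claim. Suppose it fails, and let $w$ be the last node of $P[o,u]$ entered by an outer link. Extend that link backward to a directed path $R$ from a node $w'$ of $P$ to $w$, with no inner node on $P$. Some route $Q$ avoids $w$. By the choice of $w$, it avoids all of $P[w,u]$. Let $x$ be the last node of $Q$ from which $w$ is reachable, and let $z$ be the first node of $Q$ on $P[v,d]$. By acyclicity, $z$ comes after $x$.

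There is an undirected path from $x$ to $w$ that visits only nodes from which $w$ is reachable, and that traverses an outer link forward. If $x\notin P$, take any directed path. If $x\in P$, follow $P$ from $x$ to $w'$, in either direction, and then follow $R$. Continue along $P[w,z]$, and return to $x$ along $Q$. The result is a simple cycle that violates (S).
\end{proof}

We use the standard fact that a circulation is a positive combination of at most $|E|$ \emph{conforming} cycles. Here $\chi$ conforms if the circulation has the sign of $\chi_l$ wherever $\chi_l\neq0$. If $f=f^*(\beta)$, $f'=f^*(\beta')$, and $\chi$ conforms to $f'-f$, then $\chi$ is a feasible direction at $f$ and $-\chi$ is feasible at $f'$. Therefore
\begin{equation}\label{eq:vi}
\langle c^\beta(f),\chi\rangle\geq0\geq\langle c^{\beta'}(f'),\chi\rangle .
\end{equation}

\begin{proposition}\label{prop:concave}
In the delay model under \textup{(S)}, we have $y=\max\{0,\tilde y\}$, where $\tilde y$ is the minimum of finitely many affine functions of $\beta$. Their coefficients have polynomial bit length, and $\tilde y$ can be evaluated exactly in polynomial time.
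\end{proposition}
\begin{proof}
Consider vectors that satisfy flow conservation with value $D$. Let $\tilde f$ minimize $\Phi^\beta$ among those that are nonnegative on the outer links, and put $\tilde y(\beta)=\tilde f_e$. This is a convex quadratic program, so it can be solved in polynomial time \cite{KTK}. By Lemma~\ref{lem:single} and conservation, every feasible vector has $f_l\geq f_e$ for all $l\in P$. So if $\tilde f_e\geq0$, then $\tilde f$ is a flow and equals $f^*(\beta)$. If $y(\beta)>0$, the sign constraints on $P$ are slack at $f^*(\beta)$, and again $\tilde f=f^*(\beta)$. Hence $y=\max\{0,\tilde y\}$.

For a set $U$ of outer links, let $f^U$ minimize $\Phi^\beta$ among vectors supported on $P\cup U$, with no sign constraints. It solves a linear system in which only the right-hand side depends on $\beta$. So it is affine in $\beta$, with coefficients of polynomial bit length. We claim that
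\[
\tilde f_e=\min_U f^U_e .
\]
If $U$ is the set of outer links used by $\tilde f$, then $f^U=\tilde f$. Now suppose that $f_e^U<\tilde f_e$ for some $U$. Take a cycle $\chi$ that conforms to $\tilde f-f^U$ and has $\chi_e=1$. By (S), every outer link $l$ on it is backward. Thus $f_l^U>\tilde f_l\geq0$, and so $l\in U$. Both $\chi$ and $-\chi$ are therefore feasible at $f^U$, which gives $\langle c^\beta(f^U),\chi\rangle=0$. The direction $-\chi$ is feasible at $\tilde f$, which gives $\langle c^\beta(\tilde f),\chi\rangle\leq0$. But
\[
\langle c^\beta(\tilde f)-c^\beta(f^U),\chi\rangle=\sum_l\alpha_l(\tilde f_l-f_l^U)\chi_l>0,
\]
a contradiction.
\end{proof}

For the capacity model, define a \emph{corridor} to be either a single link of $P$ or a maximal set of parallel outer links. It is \emph{uncertain} if the cost of one of its links depends on the state.

\begin{proposition}\label{prop:capacity}
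Consider the capacity model.
\begin{itemize}
\item[(i)] Suppose that \textup{(S)} holds and at most $k$ corridors are uncertain. Then every belief $\beta$ splits into beliefs $\beta'$ that are supported on at most $k+1$ states and satisfy $y(\beta')\leq y(\beta)$.
\item[(ii)] If $\alpha_l^{\beta}$ and $\alpha_l^{\beta'}$ are within a factor $1+\eta$ for all $l$, then $|y(\beta)-y(\beta')|\leq\eta|E|D$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Merge each outer corridor $g$ into one link, whose cost $c_g^\beta(x)$ is the equilibrium cost of sending $x$ through $g$. This cost is continuous and strictly increasing, and (S) and \eqref{eq:vi} hold in the merged network. At cost level $\ell$ the corridor carries
\[
Z_g(\ell,\beta)=\sum_{l\in g}\frac{(\ell-b_l)_+}{\alpha_l^\beta},
\]
which is convex and differentiable in $\beta$.

Let $f=f^*(\beta)$ and $\ell_g=c_g^\beta(f_g)$. Impose one linear constraint on $\beta'$ for each uncertain corridor. For a link $l$ of $P$, require $\alpha_l^{\beta'}=\alpha_l^\beta$. For an outer corridor $g$, require the tangent plane of $Z_g(\ell_g,\cdot)$ at $\beta$ to be at least $f_g$ at $\beta'$. These constraints cut out of the simplex a polytope that contains $\beta$. Its vertices are supported on at most $k+1$ states.

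Let $\beta'$ lie in the polytope. Convexity gives $Z_g(\ell_g,\beta')\geq f_g$, and hence $c_g^{\beta'}(f_g)\leq c_g^\beta(f_g)$. (If $f_g=0$, both sides equal $\min_{l\in g}b_l$.) Suppose that $f'=f^*(\beta')$ has $f'_e>f_e$. Take $\chi$ conforming to $f'-f$ with $\chi_e=1$. Its outer corridors are backward, so
\[
\langle c^{\beta'}(f'),\chi\rangle>\langle c^{\beta'}(f),\chi\rangle\geq\langle c^\beta(f),\chi\rangle .
\]
This contradicts \eqref{eq:vi}.

(ii) Otherwise, some cycle in a conforming decomposition of $f'-f$ has weight above $\eta D$. Then $f'_l>(1+\eta)f_l$ on its forward links, and $f_l>(1+\eta)f_l'$ on its backward links. So the forward costs strictly rise and the backward costs strictly fall, contradicting \eqref{eq:vi}.
\end{proof}

\section{Optimal Information Design}\label{sec:design}
We solve the problem for $\lambda=1$, and then adapt the solution to a smaller audience. The second step rests on the next lemma. It arranges that the protected link carries at least $\tau$ under every signal, a property found for two routes in \cite[Lemma 3]{WA}.

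\begin{lemma}\label{lem:shrink}
Suppose that $P$ is the only route through $e$, and that $\lambda\geq1-\tau/D$. For every $\pi$ there is an equitable $\hat\pi$ with $L_\lambda(\hat\pi)\leq L_1(\pi)$. Hence $W(\lambda)=V(1)$.
\end{lemma}
\begin{proof}
If $y(\theta)\leq\tau$, give no information. Otherwise put $\hat\beta^s=\theta+t_s(\beta^s-\theta)$. Here $t_s=1$ if $y(\beta^s)\geq\tau$. For the other signals, choose $t_s\in(0,1)$ by continuity so that $y(\hat\beta^s)=\tau$. Give $\hat\beta^s$ the probability $\Pr(s)/(t_sT)$, where $T=\sum_s\Pr(s)/t_s\geq1$. The new posteriors average to $\theta$. Those with positive spillover are unchanged, and their probabilities have not increased. So $L_1(\hat\pi)\leq L_1(\pi)$.

Every flow $f^*(\hat\beta^s)$ sends at least $\tau\geq(1-\lambda)D$ along $P$. Lemma~\ref{lem:equity}, with $q$ supported on $P$, completes the proof.
\end{proof}

Consider the delay model under (S). Identify each state with the belief that is certain of it, and let
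\[
\Omega^-=\{i\in\Omega:y(i)<\tau\},\qquad\Omega^+=\{j\in\Omega:y(j)>\tau\}.
\]
For $i\in\Omega^-$ and $j\in\Omega^+$, the concavity of $\tilde y$ gives a unique belief $\beta^{ij}$ on $\{i,j\}$ with $y(\beta^{ij})=\tau$. Put $\kappa_{ij}=\beta^{ij}(i)/\beta^{ij}(j)$. Let $B$ consist of all states and all beliefs $\beta^{ij}$.

\begin{theorem}\label{thm:design}
Suppose that \textup{(S)} holds and $\lambda\geq1-\tau/D$. Then $W(\lambda)=V(1)$. Moreover:
\begin{itemize}
\item[(i)] In the delay model, $V(1)$ is attained at $\lambda=1$ with posteriors in $B$, and it equals
\begin{equation}\label{eq:lp}
\begin{split}
\min_{x\geq0}\quad&\sum_{j\in\Omega^+}\big(y(j)-\tau\big)\Big(\theta(j)-\sum_{i\in\Omega^-}x_{ij}\Big)\\
\text{s.t.}\quad&\sum_{i\in\Omega^-}x_{ij}\leq\theta(j)\ \ \forall j\in\Omega^+,\qquad
\sum_{j\in\Omega^+}\kappa_{ij}x_{ij}\leq\theta(i)\ \ \forall i\in\Omega^-.
\end{split}
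\end{equation}
An optimal equitable structure for the fraction $\lambda$ can be computed in polynomial time.
\item[(ii)] In the capacity model with at most $k\geq1$ uncertain corridors, for any $\eps\in(0,1)$, an equitable structure with spillover at most $W(\lambda)+\eps D$ can be computed in time $(\text{input size}/\eps)^{O(k)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The equality follows from Lemmas~\ref{lem:single} and~\ref{lem:shrink}.

(i) We split an arbitrary belief $\beta$ into points of $B$ without increasing the expectation of $(y-\tau)_+=(\tilde y-\tau)_+$. By Proposition~\ref{prop:concave}, some affine function $a\geq\tilde y$ agrees with $\tilde y$ at $\beta$. The polytope $\{\beta'\in\Delta(\Omega):a(\beta')\leq a(\beta)\}$ contains $\beta$. Its vertices lie on edges of the simplex and satisfy $\tilde y\leq\tilde y(\beta)$. So we may assume that $\beta$ lies on an edge.

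Now split $\beta$ between the two consecutive points of $B$ that enclose it on this edge. The values of $\tilde y$ at these points are both at most $\tau$ or both at least $\tau$. In the first case the new loss is zero. In the second case the loss is the concave function $\tilde y-\tau$ on the segment, so splitting does not increase it.

A structure with posteriors in $B$ is determined by the joint probabilities $x_{ij}$ of state $j$ and posterior $\beta^{ij}$. This posterior also uses mass $\kappa_{ij}x_{ij}$ of state $i$, and all remaining mass is revealed. This gives \eqref{eq:lp}.

It remains to compute the beliefs $\beta^{ij}$ and the numbers $t_s$ of Lemma~\ref{lem:shrink}. Each is the unique solution of $\tilde y=\tau$ on a segment whose endpoints have $\tilde y<\tau$ and $\tilde y>\tau$. An affine piece of $\tilde y$ that is active at the solution exceeds $\tau$ at the latter endpoint, so it is not constant on the segment. The solution is therefore rational, with polynomial bit length. Bisection followed by continued-fraction rounding finds it exactly.

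(ii) Let $\eta=\eps/(10|E|)$, and let $\Gamma$ be the largest ratio of two slopes. Consider the weights $0$ and $(1+\eta)^{-j}$ for $0\leq j\leq J$, where $J$ is least with $(1+\eta)^{-J}\leq\eta/((k+1)\Gamma)$. A \emph{grid belief} is a normalized nonzero vector of such weights with at most $k+1$ nonzero entries. There are at most $(|\Omega|(J+2))^{k+1}$ grid beliefs.

Take a belief on at most $k+1$ states, and scale it to a vector $w$ with largest entry $1$. Round each entry at random to an adjacent weight, keeping its mean. This expresses the belief as a convex combination of grid beliefs. The sums $\sum_\omega w_\omega$ and $\sum_\omega w_\omega\alpha_l^\omega$ change by factors in $[1-2\eta,1+2\eta]$, so each expected slope changes by a factor of at most $1+5\eta$. By Proposition~\ref{prop:capacity}, restricting posteriors to the grid therefore costs at most $5\eta|E|D=\eps D/2$ at $\lambda=1$. We evaluate $y$ on the grid and optimize the probabilities by linear programming.

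If $y(\theta)\leq\tau+\eps D/2$, we give no information instead. Otherwise we apply the construction of Lemma~\ref{lem:shrink}, stopping each bisection when $y(\hat\beta^s)\in[\tau,\tau+\eps D/2]$. By Proposition~\ref{prop:capacity}(ii), this takes $O(\log(\Gamma|E|/\eps))$ steps. The result is equitable, and the spillover grows by at most $\eps D/2$.
\end{proof}

In \eqref{eq:lp}, the uncongested states are a resource. Mass $\kappa_{ij}$ of state $i$ hides one unit of the congested state $j$, and the authority decides which incidents are worth hiding. Neither \eqref{eq:lp} nor Lemma~\ref{lem:shrink} uses the value of $\lambda$, so one design serves all fractions above the threshold. Part (ii) applies with $k=1$ to the model of \cite{WA} with any number of incident-prone parallel routes.

\section{Limits of Information Design}\label{sec:hard}
We now show that the hypotheses of Theorem~\ref{thm:design} cannot be relaxed on any network. Throughout this section $D=1$.

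\begin{theorem}\label{thm:hard}
Fix any $(G,P,e)$ and any rational $\lambda\in(0,1]$ and $\tau\in(0,1)$. On expansions of $G$, it is NP-hard to distinguish the following cases, for some $\zeta>0$ that is inverse polynomial in the input size.
\begin{itemize}
\item[(a)] If \textup{(S)} fails: $W(\lambda)=0$ from $V(\lambda)\geq\zeta$, in either model.
\item[(b)] If $\lambda<1-\tau$: $W(\lambda)=0$ from $V(\lambda)\geq\zeta$, in either model, even on instances with $V(1)=0$.
\item[(c)] If $1-\tau\leq\lambda<1$: $V(\lambda)=0$ from $V(\lambda)\geq\zeta$, in the delay model, even on instances with $V(1)>0$.
\end{itemize}
\end{theorem}

All three reductions start from 2-in-4 satisfiability. A formula has variables $x_1,\dots,x_n\in\{\pm1\}$. Each clause $c$ lists four variables, possibly with repetition, and requires their sum to be zero. This relation is not 0-valid, 1-valid, Horn, dual Horn, affine or bijunctive, so the problem is NP-complete by Schaefer's theorem \cite{Sch}.

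There is one state for each \emph{literal} $j\in\{\pm1,\dots,\pm n\}$, and these states are equally likely. Part (c) has one further state. For a belief $\beta$, put $z_j=n\beta(j)$ and $\bar z=\frac1n\sum_jz_j$; in parts (a) and (b), $\bar z=1$. Define the linear forms
\[
\mu_i=z_i+z_{-i}-\bar z,\qquad\rho_i=z_i-z_{-i},\qquad\nu_c=\sum_{i\in c}\rho_i .
\]
They vanish at $\theta$, and are at most $4n\bar z$ in absolute value. We specify costs as affine functions of $\beta$, which determines them in each state.

For an assignment $x$, let $\beta^x$ be uniform on the literals $x_i\cdot i$. If $x$ satisfies the formula, all $\mu_i$ and $\nu_c$ vanish at both $\beta^x$ and $\beta^{-x}$. These two beliefs average to the uniform distribution on the literals. The next lemma is a converse.

\begin{lemma}\label{lem:round}
Suppose that a belief has $\bar z\geq\frac34$, all $|\mu_i|,|\nu_c|\leq\frac1{10}$, and $\min\{z_i,z_{-i}\}\leq\frac1{20}$ for all $i$. Then the formula is satisfiable.
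\end{lemma}
\begin{proof}
We have $|\rho_i|=\bar z+\mu_i-2\min\{z_i,z_{-i}\}\in[0.55,1.1]$. So $x_i=\operatorname{sign}\rho_i$ is within $0.45$ of $\rho_i$. The sum of $x$ over any clause is then an even integer of absolute value at most $1.9$.
\end{proof}

\subsection{Networks That Violate (S)}
For $p\in\{1,2\}$, let $F_p=2\sum_i|\mu_i|^p+\sum_c|\nu_c|^p-\sum_i|\rho_i|^p+n$. Since $\sum_jz_j=n$,
\[
F_1=2\sum_i|\mu_i|+\sum_c|\nu_c|+2\sum_i\min\{z_i,z_{-i}\},\qquad
F_2=\sum_i\mu_i^2+\sum_c\nu_c^2+4\sum_iz_iz_{-i}.
\]
Thus $F_p(\beta^{\pm x})=0$ if $x$ satisfies the formula. By Lemma~\ref{lem:round}, $F_p>1/100$ everywhere if the formula is unsatisfiable. We make $y$ imitate $F_1$ in the delay model and $F_2$ in the capacity model.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Constants in $O(\cdot)$ depend only on $G,P,e,\lambda,\tau$. Let $\chi$ be a cycle with $\chi_e=\chi_{g^+}=1$ for an outer link $g^+$. Order the nodes topologically, and cut the order just after $u$. The cycle crosses this cut through $e$, so it returns through a link $g^-$ with $\chi_{g^-}=-1$. This link is outer, because $P$ crosses the cut only once.

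\emph{Original links.} Fix two flows that are positive on every link, one with $f_e<\tau$ and one with $f_e>\tau$. Let $f^0$ be a convex combination of them, to be chosen below. Put $\alpha_l=1$ on the cycle and $\alpha_l=A\geq1$ elsewhere. Let $\ell_l$ be $A+2$ times the difference between the ranks of the ends of $l$. Give $l$ the state-independent cost $\ell_l+\alpha_l(x-f_l^0)$. All routes have the same cost at $f^0$.

Suppose that new links parallel to $g^+$ and $g^-$ carry totals $X^+$ and $X^-$. Count these flows as part of $g^\pm$, and write the resulting flow on $G$ as $f^0+\xi$. If we ignore sign constraints, the equilibrium circulation $\xi$ minimizes
\[
\tfrac12\sum_l\alpha_l\xi_l^2-X^+\xi_{g^+}-X^-\xi_{g^-}.
\]
The minimizer is linear in $(X^+,X^-)$ and does not depend on $f^0$. As $A\to\infty$, it tends to the minimizer among circulations supported on the cycle, which is $(X^+-X^-)\chi/\|\chi\|^2$. So we can fix an integer $A$ such that
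\begin{equation}\label{eq:response}
f_e=f_e^0+\gamma^+X^+-\gamma^-X^-
\end{equation}
with rational $\gamma^\pm>0$. For small $X^\pm$ all original links keep positive flow, so ignoring the sign constraints is justified.

\emph{New links.} Let $N$ be the total number of variables and clauses. Put $\delta=c_0/N^3$ and $\eps=c_0\delta^2/N^2$, for a small rational constant $c_0>0$. A \emph{pair} at a link $g$, with form $\varphi$ and weight $w$, consists of two copies of $g$ with costs
\[
\ell_g\pm\delta\varphi+\frac{x}{w\eps}\quad\text{(delay)},\qquad
\ell_g-1+(1\pm\delta\varphi)\frac{x}{w\eps}\quad\text{(capacity)}.
\]
At cost level $\ell_g$ the pair carries $w\eps\delta|\varphi|$ and $2w\eps/(1-\delta^2\varphi^2)$, respectively. At $g^+$, place a pair of weight $2/\gamma^+$ for each $\mu_i$ and a pair of weight $1/\gamma^+$ for each $\nu_c$. At $g^-$, place a pair of weight $1/\gamma^-$ for each $\rho_i$.

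Consider $f^*(\beta)$ for any belief $\beta$. A used copy of $g^\pm$ costs no more than the original link, whose cost is at most $\ell_{g^\pm}+1$. So each copy carries $O(\eps)$, and $X^\pm=O(N\eps)$. Hence \eqref{eq:response} holds, and the original links have flows $f_l^0+O(N\eps)$ and costs $\ell_l+O(N\eps)$. The flow on a copy is an $O(\eps)$-Lipschitz function of the cost of the original link. Therefore
\[
y(\beta)=f_e^0+y_1+\kappa F_p(\beta)+O(N^2\eps^2+N^5\eps\delta^4).
\]
Here $(p,\kappa)=(1,\eps\delta)$ in the delay model and $(p,\kappa)=(2,2\eps\delta^2)$ in the capacity model. The term $y_1=O(N\eps)$ is an explicit rational that depends on neither $\beta$ nor $f^0$. For small $c_0$ the error is at most $\kappa/1000$, and we can choose $f^0$ with $f_e^0=\tau-y_1-\kappa/200$.

If $x$ satisfies the formula, then $y(\beta^{\pm x})<\tau$. If the formula is unsatisfiable, then $y\geq\tau+\kappa/250$ everywhere. Finally, for small $c_0$ we have $f^*(\beta)\geq(1-\lambda)f^0$ on the original links, for every $\beta$. By Lemma~\ref{lem:equity}, every structure is equitable and has $L_\lambda=L_1$. The claim follows with $\zeta=\kappa/250$.
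\end{proof}

\subsection{Fractions Below the Threshold}
For (b) and (c), it suffices to construct instances on parallel links in which $e$ has a state-independent cost $\alpha x+b$. Indeed, a route of $G$ that avoids $e$ contains a path $R$ of outer links from a node $x_1\in P[o,u]$ to a node $x_2\in P[v,d]$, with no inner node on $P$. Give all links outside $P\cup R$ a prohibitive intercept. Replace one link of $R$ by the unprotected parallel links. Give the rest of $R$ total cost $ax$, where $0\leq a<\alpha$, and give $P[x_1,x_2]$ total cost $(\alpha-a)x+b+a$. The rest of $P$ gets any state-independent cost. Every usable route then costs the same as in the parallel instance, plus the common term $a(1-f_e)$ and a constant. So the equilibria and equity are unchanged.

Both reductions use the following routes. Given a constant $m\in(0,1)$, let $K$ be the length of the list of forms $\psi=\pm\mu_i/(8n),\ \pm\nu_c/(8n)$. Note that $|\psi|\leq\bar z/2$. Set
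\[
h=\frac mK,\qquad w=\frac\lambda n,\qquad\delta=\frac1{160n},\qquad\zeta=\frac{\delta hw}{1000},\qquad M=\frac8\zeta .
\]
There is a \emph{test route} for each $\psi$ and a \emph{literal route} for each $j$, with the following costs:
\[
\begin{array}{l|ll}
&\text{delay model}&\text{capacity model}\\\hline
\text{test route }\psi&1+\psi+x/h&1+(1+\psi)x/h\\
\text{literal route }j&2-\delta+\delta(Mz_j+x/w)\quad&2-\delta+\delta(1+Mz_j)x/w
\end{array}
\]
To avoid spillover, the uninformed travelers will have to fill the test routes. The signal must then point the informed travelers to many clear literal routes, without making any test route attractive. The next lemma shows that such a signal solves the formula.

\begin{lemma}\label{lem:core}
Fix a belief with $\bar z\geq\frac34$, and flows such that each test route carries at most $h+20\zeta$. Suppose that the literal routes that cost no more than every test route carry at least $\lambda-20\zeta$ in total. Then the formula is satisfiable.
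\end{lemma}
\begin{proof}
Test route $\psi$ costs at most $2+\psi+30\zeta/h\leq2+\psi+0.03\delta/n$. Literal routes cost at least $2-\delta$, so $\psi\geq-2\delta$ for all $\psi$. Hence $|\mu_i|,|\nu_c|\leq16n\delta=\frac1{10}$.

Some $\psi$ is nonpositive, so the literal routes in question cost at most $2+0.03\delta/n$. Each of them therefore carries at most $w(1+0.03/n)$, and at most $40w/M=5\zeta w$ if $z_j>\frac1{20}$. Since $z_i+z_{-i}\geq0.65$, each variable has at most one literal with $z_j\leq\frac1{20}$. If some variable had none, the total flow on these routes would be at most
\[
(n-1)w(1+0.03/n)+10n\zeta w<(n-\tfrac12)w<\lambda-20\zeta .
\]
So Lemma~\ref{lem:round} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Take $m=1-\lambda-\tau$ and $c_e(x)=2+x-\tau$. If, under a belief $\beta$, the routes can together carry one unit at cost at most $2$, then the equilibrium cost is at most $2$, and $y(\beta)\leq\tau$. This happens when the state is revealed. Indeed, $e$ can carry $\tau$, each two opposite test routes can carry at least $2h$, and $2n-1\geq n$ literal routes can carry $w$ each. So $V(1)=0$.

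Suppose that $x$ satisfies the formula, and use the posteriors $\beta^{\pm x}$. All forms $\psi$ vanish and $n$ literals have $z_j=0$, so again the equilibrium cost is at most $2$. The flows $f^*(\beta^x)$ and $f^*(\beta^{-x})$ differ only by exchanging the routes $j$ and $-j$, each of which carries at most $w$. Their minimum therefore has value at least $1-nw=1-\lambda$. Lemma~\ref{lem:equity} gives $W(\lambda)=0$.

Conversely, suppose that $L_\lambda(\pi)\leq\zeta$. Then $q_e^2+\E\,q_e^1\leq\tau+\zeta$, so every route used by population 2 has expected cost at most $2+\zeta$. Since $\E\,z_j=\frac12$, this population puts at most $4w/M$ on each literal route, and so at most $\zeta$ on all of them. Since $\E\,\psi=0$ and $1+\psi\geq\frac12$, every test route with $q^2_\psi>0$ satisfies
\begin{equation}\label{eq:crowd}
q_\psi^2+\tfrac12\E\,q_\psi^1\leq h(1+\zeta).
\end{equation}
The slacks $\tau+\zeta-q_e^2$ and $h(1+\zeta)-q_\psi^2$ are nonnegative. Because population 2 has mass $\tau+m$, they sum to at most $3\zeta<h$. So population 2 uses every test route. By \eqref{eq:crowd}, the expected flow of population 1 on $e$ and the test routes is at most $6\zeta$. Choose a signal under which this flow is at most $6\zeta$. Under it, each test route carries at most $h+7\zeta$, and population 1 puts at least $\lambda-6\zeta$ on literal routes of minimum cost. By Lemma~\ref{lem:core}, the formula is satisfiable.
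\end{proof}

\subsection{Fractions Above the Threshold, Without Equity}
Above the threshold, all uninformed travelers fit on $e$. We add a state in which the informed travelers need that room.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(c)]
Take $m=\min\{1-\lambda,(1-\tau)/4\}$, and put $\tau'=1-\lambda-m\in[0,\tau)$ and $\sigma=1-\tau-m$. Add a state $*$ with prior probability $\frac12$, and write $r=\beta(*)=1-\bar z$. Add $2r$ to the cost of each test route and $8r$ to the cost of each literal route. The protected link and one further \emph{reserve route} have the costs
\[
c_e(x)=3+\zeta\Big(x-\frac{\tau+\tau'}2\Big),\qquad c_{\rm res}(x)=c_e(\tau)-1+\frac x\sigma+M(1-r).
\]
The cost of $e$ is always within $\zeta$ of $3$.

Suppose that $x$ satisfies the formula. Reveal $*$, and otherwise induce $\beta^{\pm x}$. Let population 2 put $\tau'$ on $e$ and $h$ on each test route. In state $*$, let population 1 put $\tau-\tau'$ on $e$ and $\sigma$ on the reserve route. Both then cost $c_e(\tau)$, and all other routes cost at least $4$. Under $\beta^{\pm x}$, let it put $w$ on each literal route with $z_j=0$. These routes then have the minimum cost $2$. The test routes and $e$ have expected cost $3$, and the others have larger expected cost. So this is an equilibrium, and $V(\lambda)=0$.

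Conversely, suppose that $L_\lambda(\pi)\leq\zeta$. Population 2 uses only $e$ and test routes, because the other routes have expected cost above $4$. Every test route that it uses satisfies
\begin{equation}\label{eq:crowd2}
q^2_\psi+\E\,q^1_\psi\leq h(1+\zeta).
\end{equation}

Consider a signal with $r\geq\frac14$ and $f_e\leq\tau+18\zeta$. The literal routes cost more than $e$, so they are empty. Each test route carries at most $3h$, by comparison with $e$ if population 1 uses it, and by \eqref{eq:crowd2} otherwise. Since $\tau+18\zeta+3m<1$, the reserve route is used. Comparing it with $e$ gives
\begin{equation}\label{eq:star}
f_{\rm res}\leq\sigma+\zeta\qquad\text{and}\qquad1-r\leq2/M=\zeta/4 .
\end{equation}
A test route used by population 1 then carries at most $h(\zeta+\frac52(1-r))\leq2\zeta h$. So population 1 puts at most $2\zeta m\leq\zeta/2$ on the test routes.

Since $\E\,r=\frac12$, each of the events $r\geq\frac14$ and $r\leq\frac34$ has probability at least $\frac13$. Thus some signal has $r\geq\frac14$ and $f_e\leq\tau+3\zeta$. Counting the flow under this signal gives
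\begin{equation}\label{eq:forced}
\sum_\psi q_\psi^2\geq1-(\tau+3\zeta)-(\sigma+\zeta)-\tfrac12\zeta=m-\tfrac92\zeta>0 .
\end{equation}
The argument so far also applies to the same network when everyone is informed. In that case $q^2=0$ contradicts \eqref{eq:forced}. So $V(1)\geq\zeta$.

By \eqref{eq:forced}, the slacks $h(1+\zeta)-q_\psi^2$ sum to at most $5\zeta<h$. So \eqref{eq:crowd2} holds for all $\psi$, and $\E\sum_\psi q^1_\psi\leq5\zeta$. Hence some signal has
\[
r\leq\tfrac34\qquad\text{and}\qquad(f_e-\tau)_++\sum_\psi q_\psi^1\leq18\zeta .
\]
By \eqref{eq:star}, this signal must have $r<\frac14$. Each test route carries at most $h+19\zeta$, so one with $\psi\leq0$ costs less than $3-\zeta$. Population 1 therefore avoids $e$ and the reserve route, and puts at least $\lambda-18\zeta$ on literal routes of minimum cost. These routes still cost no more than every test route when the added terms $8r\geq2r$ are removed. By Lemma~\ref{lem:core}, the formula is satisfiable.
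\end{proof}

An expansion of $G$ has at most $|E|$ corridors. Theorems~\ref{thm:design} and~\ref{thm:hard} therefore give the following classification.

\begin{corollary}\label{cor:class}
Assume $\mathrm P\neq\mathrm{NP}$. Fix $(G,P,e)$ and rationals $\lambda\in(0,1]$ and $\tau/D\in(0,1)$. On expansions of $G$:
\begin{itemize}
\item[(i)] In the delay model, $V(\lambda)$ is computable in polynomial time if and only if \textup{(S)} holds and $\lambda=1$.
\item[(ii)] In the delay model, $W(\lambda)$ is computable in polynomial time if and only if \textup{(S)} holds and $\lambda\geq1-\tau/D$.
\item[(iii)] In the capacity model, $W(\lambda)$ can be approximated within $\eps D$, in time polynomial in the input size and $1/\eps$, if and only if \textup{(S)} holds and $\lambda\geq1-\tau/D$.
\end{itemize}
\end{corollary}

Two consequences need no complexity assumption. First, any unsatisfiable formula in part (b) gives $V(1)=0<V(\lambda)$. So the threshold $1-\tau/D$ cannot be lowered on the expansions of any network. Second, any satisfiable formula in part (c) gives $V(\lambda)=0<V(1)$. So, unlike in \cite{WA}, the optimal spillover can rise when more travelers are informed.

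\section{Impact of information design on travel costs}\label{sec:cost}
By Lemma~\ref{lem:equity}, a design with spillover below $V(1)$ must have $C^1<C^2$. Any improvement over full participation thus leaves the uninformed travelers worse off than the informed ones.

We next consider the average cost at $\lambda=1$. It equals $\E\,C(\beta^s)$, where $C(\beta)$ is the common cost of the routes used by $f^*(\beta)$.

\begin{proposition}\label{prop:cost}
Let $\lambda=1$. In each of the following cases, every information structure can be replaced by one whose posteriors involve at most two states, without increasing either the spillover or the average cost:
\begin{itemize}
\item[(i)] the delay model on a series-parallel network that satisfies \textup{(S)};
\item[(ii)] the capacity model on parallel links, with $c_e$ independent of the state.
\end{itemize}
In case (i) the posteriors can be taken in $B$. The least spillover subject to a bound on the average cost is then the value of a linear program of polynomial size.
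\end{proposition}
\begin{proof}
(i) In the delay model on a series-parallel network, $C$ is concave \cite[Sec.~2]{GHKK}. The proof of Theorem~\ref{thm:design}(i) reaches $B$ only by splitting posteriors, so it does not increase $\E\,C$. Both objectives are linear in the probabilities on $B$.

(ii) Apply Proposition~\ref{prop:capacity}(i) with $k=1$. Under each resulting belief $\beta'$, both $e$ and the outer corridor can carry their previous flows at cost at most $C(\beta)$. Hence $C(\beta')\leq C(\beta)$.
\end{proof}

\begin{example}
Two highways run parallel to a protected street of cost $x+3$. Each highway costs $x$ normally and $x+12$ after an incident. Incidents are independent and have probability $0.4$. Let $D=12$ and $\tau=4$. When travelers know that there are zero, one or two incidents, the street carries $2$, $4.5$ or $10$. The coefficient $\kappa_{ij}$ is $1$ for a single incident and $3$ for a double incident.

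Program \eqref{eq:lp} spends all of the mass $0.36$ of the incident-free state on hiding mass $0.12$ of the double incident. So the authority always reports single incidents, but reports a double incident only a quarter of the time. The spillover is $0.48$, compared with $1.2$ under both full information and no information. The average cost is $7.48$, the same as under full information and below the value $8.2$ under no information. The street carries at least $4$ under every signal, so the outcome is the same, and is equitable, for every $\lambda\geq2/3$.
\end{example}

\section{Concluding Remarks}
For affine networks with uncertain delays, we have determined for which topologies, informed fractions and thresholds the optimal public signal against spillover can be computed efficiently, assuming $\mathrm P\neq\mathrm{NP}$. The finding of Wu and Amin that a partial audience suffices extends, with threshold $1-\tau/D$, whenever the protected link lies on a single route. Their finding that a larger audience never increases the optimal spillover does not extend.

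Two questions remain in the capacity model. We do not know whether the exponent in Theorem~\ref{thm:design}(ii) must depend on $k$, and we have not proved the analogue of Theorem~\ref{thm:hard}(c). Our algorithms also need the states to be listed. It would be useful to handle independent incidents on many links without enumerating their combinations.

\end{document}
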